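\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hypo}{\mathcal{H}}
\newcommand{\Dc}{\mathcal{D}_c}
\newcommand{\Dp}{\mathcal{D}_p}
\newcommand{\lowerr}{\check{\varepsilon}}
\newcommand{\uperr}{\hat{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{On Inevitability of Targeted Data Poisoning for Linear Classifiers:\\ A Tight Bound for Every Continuous Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A targeted poisoning attack corrupts part of a training dataset so that one chosen test point is misclassified. For linear classifiers in dimension $d$, strong lower bounds are known for a few special data distributions. This leaves the hope that other data, paired with a suitable learner, is robust. We show that no continuous distribution is. For every distribution on $\R^d$ that gives measure zero to hyperplanes, every dataset size and every $\eta$, we construct a random true classifier and a single attack that flips at most an $\eta$ fraction of the labels and forces error $\Omega(\min\{1,\sqrt d\,\eta\})$ on every learner. The bound is tight. With an expected $1/\sqrt d$ fraction of flips, the attacker can be perfectly undetectable and still succeed exactly as often as the learner would otherwise have been correct. We also determine the large-sample optimal error for each distribution. It is the same for a black-box attacker who only flips labels as for a white-box attacker who replaces whole examples.
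\end{abstract}

\section{Introduction}

\emph{Data poisoning} attacks a learning system through the examples it is trained on. In \emph{targeted} poisoning, the adversary cares about one test point only \citep{barreno2010}. The poisoned model can remain accurate almost everywhere else, so validation need not reveal the attack.

\citet{gupta2025} study a weak adversary of this kind. It can only flip labels, and it knows that the victim uses linear classifiers but not how they are trained. They define the robustness of a dataset as the fewest flips after which some linear classifier fits the data and mislabels the target. On several public datasets they find it to be a few percent of the dataset size. One may ask whether better features or a better training procedure would remove this weakness. That is the subject of this paper:
\begin{quote}
\itshape
Is there any high-dimensional data distribution on which linear classifiers can be learned, by any procedure, despite a fixed fraction of targeted label flips?
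\end{quote}

Existing theory does not answer this. When an $\eta$ fraction of the data is poisoned, the optimal error for the \emph{worst} distribution is of order $d\eta$ \citep{hanneke2022}. For the uniform distribution on the sphere, learners that output a linear classifier tolerate $\eta$ up to order $1/\sqrt d$ \citep{gao2021}. The first lower bound uses a specially built distribution, and the second uses rotational symmetry. Neither limits what is possible for the \emph{best} distribution.

We prove that the answer is no. For example, take any continuous distribution of $768$-dimensional features, the dimension of the BERT features used by Gupta et al. There is a Gaussian prior on the true classifier under which flipping at most $3.7\%$ of the labels, on average, reverses the evidence about any chosen target. The poisoned dataset has exactly the distribution of a clean one, so no test can flag it. Collecting more data does not help.

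This paper has four contributions. The first is a formula for the large-sample optimal error under any non-atomic distribution (Theorem~\ref{thm:value}). The second, our main result, is that every continuous distribution has optimal error $\Omega(\min\{1,\sqrt d\,\eta\})$ at every budget $\eta$, and that some distribution attains this (Theorem~\ref{thm:main}). Together with the upper bound of Hanneke et al., this confines the error of every continuous distribution to the range from $\sqrt d\,\eta$ to $d\eta$. Third, we give the undetectable attack above (Theorem~\ref{thm:reflect}) and show that the failure at budgets $\eta\gg1/\sqrt d$ occurs around every classifier (Theorem~\ref{thm:local}). Fourth, we derive bounds for polynomial classifiers and ReLU networks (Corollary~\ref{cor:nonlinear}).

\section{Related Work}

\citet{gao2021} formalize learning under targeted poisoning. Their lower bound (Theorem~3.11 there) is the closest to ours. It treats homogeneous linear classifiers, the uniform distribution on the sphere, learners that output a linear classifier, and budgets $\eta=\Omega(1/\sqrt d)$. We remove the restrictions on the distribution, the learner and the budget. \citet{hanneke2022} give a deterministic learner with error $O(d\eta)$ for every distribution, and a matching lower bound for a distribution of their choice. \citet{chornomaz2025} treat the agnostic worst case. \citet{wang2022} relate the cost of an attack to the sample size needed for a correct prediction. Relabeling the data to suit a second plausible classifier is the usual lower bound method in this line of work, and we use it too.

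Other results assume more about the victim or the data. \citet{mahloujifar2019} amplify an existing chance of error on the target. \citet{hoang2024} finds a $1/\sqrt d$ threshold for two robust gradient methods with rotationally invariant features. \citet{balcan2022} characterize the points on which a prediction can be certified correct. For indiscriminate attacks, \citet{suya2023} identify distributions on which linear learners are robust. Our question is the targeted counterpart of theirs.

Several of our tools are borrowed. The change of coordinates in Lemma~\ref{lem:norm} is due to \citet{tyler1987} and \citet{forster2002}. Its weighted form is an M-functional of scatter, whose existence we prove by the standard convexity argument \citep{duembgen2015}. We partition the sphere by the random balls of \citet{charikar1998}. The duality in Theorem~\ref{thm:value} parallels the transport and graph characterizations of test-time robustness by \citet{bhagoji2019} and \citet{montasser2022}. A linear analogue of our exponent is that the $\ell_1$ sensitivities of a rank-$d$ matrix sum to $\Omega(\sqrt d)$ \citep{woodruff2023}. The main new ingredient is the pinning argument of Section~\ref{sec:pin}, which handles distributions with arbitrary fine structure.

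\section{Problem Setting}

\subsection{Preliminaries}

Features are drawn from a distribution $\mu$ on $\R^d$, where $d\ge1$. We write $n=d+1$ and $z=(x,1)\in\R^n$. Unless stated otherwise, the hypothesis space $\hypo$ consists of the linear classifiers $f_w(x)=\sign\ip wz$ with $w\in\R^n\setminus\{0\}$. We often identify $f_w$ with $w$. The distance between two classifiers is
\[
\Delta(f,f')=\mu\{x: f(x)\ne f'(x)\}.
\]
The standard normal density and distribution function are $\varphi$ and $\Phi$.

We call $\mu$ \emph{continuous} if every affine hyperplane has measure zero. This includes all distributions with a density. No moment, smoothness or margin condition is imposed. Some results need less. We call $\mu$ \emph{spread} if every affine subspace of dimension $j-1$ has measure less than $j/n$, for $1\le j\le d$. Continuous distributions are spread. So are the uniform distributions on $\{0,1\}^d$ for $d\ge2$ and on any set of more than $n$ points in general position.

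\subsection{Threat Model}

Given a dataset size $m$ and a budget $\eta\in(0,1]$, an attacker and a victim play the following game.
\begin{enumerate}
\item A true classifier $f\in\hypo$ is drawn from a prior $P$. Points $x_1,\dots,x_m$ and a target $x_t$ are drawn independently from $\mu$. The clean dataset is $\Dc=((x_i,f(x_i)))_{i\le m}$.
\item The attacker sees $f$, $\Dc$ and $x_t$. It flips at most $\eta m$ labels, which gives $\Dp$.
\item The victim sees $\Dp$ and $x_t$, and outputs a label.
\item The attacker wins if this label differs from $f(x_t)$.
\end{enumerate}
The victim is an arbitrary randomized procedure. It may sanitize the data, use an ensemble or a non-linear model, and know $\mu$, $P$ and the attacker's strategy. The attacker knows $\mu$ and $P$ but nothing about the victim. Access to $f$ is only a convenience: resampling $f$ from its posterior given $\Dc$ and $(x_t,f(x_t))$ leaves the outcome distribution unchanged.

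Some uncertainty about $f$ is necessary, since a victim can hard-code any one classifier. By averaging, a lower bound under a prior gives each victim a fixed $f$ on which the same bound holds.

\subsection{Robustness and Optimal Error}

The robustness of \citet{gupta2025}, for the desired label $-f(x_t)$, is
\[
r=\min\Big\{\sum_{i=1}^m\mathbb I\big(f'(x_i)\ne f(x_i)\big): f'\in\hypo,\ f'(x_t)\ne f(x_t)\Big\}.
\]
A small $r$ says that a bad classifier fits the poisoned data, but the victim need not choose it. We therefore study the game itself, through the \emph{black-box error}
\[
\lowerr_m(\eta)=\sup_{P,\ \text{attacker}}\ \inf_{\text{victim}}\ \Pr[\text{the attacker wins}].
\]
Here one attack must work against all victims. We compare it with the \emph{white-box error}
\[
\uperr_m(\eta)=\inf_{\text{deterministic victim}}\ \sup_{f\in\hypo}\ \Pr[\text{the victim errs on $x_t$ for some }\Dp],
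\]
where $\Dp$ ranges over all datasets obtained by replacing at most $\eta m$ examples of $\Dc$, features included. Clearly $\lowerr_m(\eta)\le\uperr_m(\eta)$. Our lower bounds are for $\lowerr_m$ and our upper bounds are for $\uperr_m$.

\section{Characterizing the Optimal Error}

Our attacks pair the true classifier with a nearby one that disagrees on the target. A \emph{swap} consists of a prior $P$ and a finite measure $\Gamma$ on triples $(f,f',x)$ with $f(x)\ne f'(x)$, such that
\begin{equation}\label{eq:swap}
\Gamma_1+\Gamma_2\le P\otimes\mu .
\end{equation}
Here $\Gamma_1$ and $\Gamma_2$ are the marginals of $\Gamma$ on $(f,x)$ and on $(f',x)$. The \emph{mass} of the swap is the total mass $|\Gamma|$. Its \emph{radius} is the essential supremum of $\Delta(f,f')$. Let $\sigma(\delta)$ be the supremum of the masses of swaps of radius at most $\delta$.

The two results of this section hold for any hypothesis space of finite VC dimension that is measurably parametrized by finitely many reals.

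\begin{lemma}\label{lem:attack}
For every swap $(P,\Gamma)$, there is an attacker who, under the prior $P$, wins against every victim with probability at least
\[
\int\Big(1-\frac{\Delta(f,f')}{\eta}\Big)\,d\Gamma .
\]
If the radius is less than $2\eta$, the probability is also at least $|\Gamma|-o(1)$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Let $a_1,a_2$ be the densities of $\Gamma_1,\Gamma_2$ with respect to $P\otimes\mu$, so that $a_1+a_2\le1$. With probability $a_i(f,x_t)$, the attacker draws a partner for $f$ from $\Gamma$, conditioned on the $i$th classifier being $f$ and the point being $x_t$. It then flips, independently with probability $1/2$, each label on which $f$ and the partner disagree. If there is no partner, or if the flips would exceed the budget, it does nothing.

Fix a triple $(f,f',x)$. Label the training points by the common value of $f$ and $f'$ where they agree, and by fair coins elsewhere. The attacker proposes a dataset with this distribution whichever of $f,f'$ is true. If the dataset is within budget of both, the victim receives it in both cases, and its two error probabilities at $x$ sum to one. Hence the attacker wins with probability at least $\int\Pr[\text{within budget of both}]\,d\Gamma$. Each of the two flip counts is binomial with parameters $m$ and $\Delta(f,f')/2$. Markov's inequality gives the first claim and Chebyshev's gives the second.
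\end{proof}

For large datasets, no attack does better than a swap.

\begin{theorem}\label{thm:value}
If $\mu$ has no atoms, then
\[
\lim_{\delta\uparrow2\eta}\sigma(\delta)\le\liminf_{m\to\infty}\lowerr_m(\eta)\le\limsup_{m\to\infty}\uperr_m(\eta)\le\lim_{\delta\downarrow2\eta}\sigma(\delta).
\]
In particular, both errors converge to $\sigma(2\eta)$ for all but countably many $\eta$.
\end{theorem}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:attack}, and the final statement from the monotonicity of $\sigma$. For the last inequality, fix $\gamma>0$ and put $\delta=2\eta+5\gamma$. Since the VC dimension is finite, there is a finite $F\subseteq\hypo$ such that every classifier is within distance $\gamma$ of a member of $F$ \citep{dudley1978}.

Group the points into finitely many types $\tau$ according to their labels under $F$. For each type, form a graph on $F$ that joins two classifiers if they disagree on $\tau$ and have distance at most $\delta$. This graph is bipartite. Consider the finite zero-sum game in which one player picks a vertex cover $C_\tau$ of each graph, the other picks $f_0\in F$, and the first pays $\sum_\tau\mu(\tau)\mathbb I(f_0\in C_\tau)$. By the minimax theorem, its value is
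\[
\max_P\sum_\tau\mu(\tau)\min_{C_\tau}P(C_\tau).
\]
By the weighted K\H{o}nig--Egerv\'ary theorem, the inner minimum equals the largest total of non-negative edge weights whose sum at each vertex $f_0$ is at most $P(f_0)$. Multiply these weights by $\mu$ restricted to $\tau$, and sum over $\tau$. The result is a swap of radius at most $\delta$, so the value is at most $\sigma(\delta)$.

As $\mu$ has no atoms, we can split each type in the proportions of an optimal mixed strategy. This assigns a cover $C_x$ to each point $x$, with $\mu\{x:f_0\in C_x\}\le\sigma(\delta)$ for all $f_0\in F$.

Call a member of $F$ \emph{plausible} if it makes at most $(\eta+2\gamma)m$ mistakes on $\Dp$. The victim predicts with the first plausible classifier outside $C_{x_t}$, and outputs $+1$ if there is none.

Let $f$ be the true classifier, and choose $f_0\in F$ within distance $\gamma$ of it. With probability $1-o(1)$, uniformly in $f$, the empirical distance on $x_1,\dots,x_m$ of every pair from $F\cup\{f\}$ is within $\gamma$ of its true distance. Then, for every admissible $\Dp$, the classifier $f_0$ is plausible. Any plausible $f'$ makes at most $(2\eta+2\gamma)m$ mistakes on $\Dc$, and $f_0$ makes at most $2\gamma m$, so $\Delta(f_0,f')\le\delta$. If $f_0$ and $f'$ both lie outside $C_{x_t}$, they are not adjacent, and hence agree on $x_t$. So the victim outputs $f_0(x_t)$ whenever $f_0\notin C_{x_t}$. Its error is at most $\sigma(\delta)+\gamma+o(1)$. Let $\gamma\to0$.
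\end{proof}

\section{Bounding the Optimal Error}

We return to linear classifiers and state the main result. The constant has not been optimized.

\begin{theorem}\label{thm:main}
For every continuous distribution $\mu$ on $\R^d$, every $m\ge1$ and every $\eta\in(0,1]$,
\[
\lowerr_m(\eta)\ge c\,\min\{1,\sqrt n\,\eta\},\qquad c=10^{-8}.
\]
For the standard multivariate Cauchy distribution, $\limsup_{m\to\infty}\uperr_m(\eta)\le\sqrt{2\pi n}\,\eta$.
\end{theorem}

We first choose coordinates adapted to $\mu$. We then treat large budgets, where a simple attack gives stronger conclusions, before proving the bound for all budgets and its tightness.

\subsection{Normalization}

For a positive definite matrix $\Sigma$, let $u(x)=\Sigma^{1/2}z/\|\Sigma^{1/2}z\|$.

\begin{lemma}\label{lem:norm}
Let $\mu$ be spread.\footnote{Proofs not given in the main text are in the Appendix.}
\begin{enumerate}
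\item[(a)] There is a $\Sigma$ with $\E[uu^\top]=I/n$.
\item[(b)] Let $\lambda\in(0,1/2)$, and let $w_0$ satisfy $\ip{w_0}z\ne0$ almost surely. There is a $\Sigma$ with $\E[e(x)\,uu^\top]=\lambda I/n$, where $e(x)=\Phi\big(-|\ip{w_0}z|/\|\Sigma^{1/2}z\|\big)$.
\end{enumerate}
\end{lemma}

The map $x\mapsto u(x)$ is injective, and $\sign\ip wz=\sign\ip{\Sigma^{-1/2}w}u$. So we may replace $x$ by $u(x)$ without changing the game. Using part (a), we obtain \emph{normalized coordinates}, in which points are unit vectors in $\R^n$, classifiers are $x\mapsto\sign\ip wx$, and
\begin{equation}\label{eq:iso}
\E[xx^\top]=I/n .
\end{equation}
If $\mu$ is continuous, every proper linear subspace has measure zero in these coordinates.

\subsection{Large Budgets via Reflection}

\begin{theorem}\label{thm:reflect}
For every spread $\mu$ there is a prior with the following property. For any $q$ targets, an attacker can flip at most $m\sqrt{q/n}$ labels in expectation so that
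\[
(\Dp,\ \text{reversed labels of the targets})\quad\text{and}\quad(\Dc,\ \text{true labels of the targets})
\]
have the same distribution. Moreover, $\E[r]\le m/\sqrt n$ under this prior, and
\[
\lowerr_m(\eta)\ge\frac12\Big(1-\frac1{\eta\sqrt n}\Big).
\]
\end{theorem}

\begin{proof}
In normalized coordinates, let $w$ be a standard Gaussian vector. Let $\Pi$ be the orthogonal projection onto the span of the targets. The attacker relabels the data by $w'=w-2\Pi w$. This vector is again standard Gaussian, is independent of the training points, and reverses the label of every target. The two distributions are therefore equal.

For a fixed $x$, the standard normal variables $\ip wx$ and $\ip{w'}x$ have correlation $1-2\|\Pi x\|^2$. Their signs differ with probability
\[
\frac1\pi\arccos\big(1-2\|\Pi x\|^2\big)=\frac2\pi\arcsin\|\Pi x\|\le\|\Pi x\| .
\]
By \eqref{eq:iso}, $\E\|\Pi x\|\le\sqrt{q/n}$. This bounds the number of flips, and for $q=1$ it bounds $\E[r]$. Finally, for one random target, half the law of $(w,w',x_t)$ is a swap of mass $1/2$ with $\int\Delta\,d\Gamma\le1/(2\sqrt n)$. Apply Lemma~\ref{lem:attack}.
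\end{proof}

After the reflection, every victim gets all targets wrong exactly as often as it gets them all right on clean data. For $\eta\gg1/\sqrt n$, no victim is noticeably better than a coin toss.

The prior in Theorem~\ref{thm:reflect} may lie far from the classifiers that arise in an application. The next result shows the same failure around any given classifier, however large its margin.

\begin{theorem}\label{thm:local}
Let $\mu$ be spread, let $f_0\in\hypo$ have a decision boundary of measure zero, and let $\lambda\in(0,1/2)$. There is a prior under which $\Delta(f,f_0)$ has mean $\lambda$ and variance at most $\lambda/\sqrt n$, and an attacker who wins against every victim with probability at least
\[
\lambda\Big(1-\frac{\sqrt2}{\eta\sqrt n}\Big).
\]
\end{theorem}

A victim who ignores the data and outputs $f_0$ has error $\lambda$. So when $\eta\gg1/\sqrt n$, no amount of data improves noticeably on the initial guess.

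\subsection{All Budgets via Pinning}\label{sec:pin}

With a small budget, it is natural to reflect only when the target is close to the decision boundary. This can fail. If the target lies in a tight cluster, an arbitrarily short move may relabel the whole cluster. Clusters may in turn contain clusters, at any number of scales. Indeed, Theorem~\ref{thm:main} is false for finitely supported $\mu$: if $2\eta$ is below the mass of every atom, a majority vote at each atom has vanishing error.

We show that, for continuous $\mu$, whenever short moves are expensive a different prior is even better for the attacker. This prior pins the boundary to $\Omega(n)$ random data points. The boundary then cuts through that many clusters, and it can be moved a little within each.

\begin{proposition}\label{prop:swap}
Let $\mu$ be continuous and $0<\delta\le1/\sqrt n$. There is a swap of radius at most $\delta$ and mass at least $10^{-7}\sqrt n\,\delta$.
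\end{proposition}

We work in normalized coordinates and ignore null sets. Put
\[
J=\lceil n/10^4\rceil,\qquad h=\sqrt n\,\delta/10^3 .
\]

\paragraph{The environment.}
Draw \emph{pins} $p_1,\dots,p_{J-1}$ independently from $\mu$. Let $W$ be the orthogonal complement of their span. It has dimension $k=n-J+1>0.9999\,n$, so $k\ge2$. Given $W$, independently draw a standard Gaussian vector $g$ in $W$ and a sequence of \emph{centers} $c_1,c_2,\dots$, each uniform in the ball of radius $2$ in $W$. We call these choices the \emph{environment}. Let $\Pi$ be the orthogonal projection onto $W$, and write $\bar x=\Pi x/\|\Pi x\|$.

\paragraph{Cells and lines.}
Assign each point $x$ to the first center $c_i$ within distance $0.1$ of $\bar x$ or $-\bar x$. Points with the same center form a \emph{cell}. Let $v_x=c_i/\|c_i\|$. The angle between the lines spanned by $v_x$ and $\bar x$ has sine at most $0.1$. To the cell of $x$ we attach the line of classifiers
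\[
L_x(s)=g-\ip g{v_x}v_x+s\,v_x,\qquad s\in\R .
\]
Almost every point $y$ changes its label exactly once along this line, at a time $s_x(y)$. We abbreviate $s_x(x)$ to $s(x)$. Thus $s_x(y)=s(y)$ when $x$ and $y$ share a cell.

Let $\nu_x$ be the law of $s_x(y)$ for $y\sim\mu$. Since $k\ge2$, the line misses the origin. As hyperplanes have measure zero, $\nu_x$ has no atoms. For $a<b$,
\begin{equation}\label{eq:line}
\Delta\big(L_x(a),L_x(b)\big)=\nu_x[a,b].
\end{equation}
The classifier on this line whose boundary passes through $x$ is
\[
w(x)=L_x(s(x))=g-\frac{\ip g{\bar x}}{\ip{v_x}{\bar x}}\,v_x .
\]

\paragraph{Regular points.}
Call $x$ \emph{regular} if $\|\Pi x\|^2\ge0.99$ and $|s(x)|\le1$. Below, probabilities and expectations are over the environment and an independent $x\sim\mu$.

By \eqref{eq:iso}, $\E\|x-\Pi x\|^2=(J-1)/n\le10^{-4}$, so the first condition fails with probability at most $0.01$. Given $x$, $W$ and the centers, $s(x)$ is a centered Gaussian. Its variance is the squared tangent of the angle between $v_x$ and $\bar x$, which is at most $1/99$. By Chebyshev's inequality,
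\begin{equation}\label{eq:regular}
\Pr[x\text{ is not regular}]\le0.021 .
\end{equation}

The next lemma says that a short move relabels little outside the cell. Define
\[
M(x)=\mu\{y:\ y\text{ is not in the cell of }x,\ |s_x(y)-s(x)|\le h\}.
\]

\begin{lemma}\label{lem:foreign}
$\E\big[M(x)\,\mathbb I(x\text{ is regular})\big]\le33h/\sqrt n=0.033\,\delta$.
\end{lemma}

\begin{proof}
Fix $W$ and $y$, and let $X=\{x:\|\Pi x\|^2\ge0.99\}$. We bound the probability that $x\in X$ and $y$ is counted in $M(x)$. Let $\theta\in[0,\pi/2]$ be the angle between the lines spanned by $\bar x$ and $\bar y$. Since $\bar y\in W$, equation \eqref{eq:iso} gives
\begin{equation}\label{eq:cos}
\int_X\cos^2\theta\,d\mu(x)\le\frac{\E\ip x{\bar y}^2}{0.99}=\frac1{0.99\,n}.
\end{equation}

Fix $x$ and the centers as well. The event $|s_x(y)-s(x)|\le h$ means that $|\ip{w(x)}{\bar y}|\le h|\ip{v_x}{\bar y}|$. We have $\ip{w(x)}{\bar y}=\ip g{\bar y-b\bar x}$ for a scalar $b$ that does not depend on $g$. This Gaussian variable has standard deviation at least $\sin\theta$. Hence
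\begin{equation}\label{eq:cross}
\Pr_g\big[|s_x(y)-s(x)|\le h\big]\le\frac{h\,|\ip{v_x}{\bar y}|}{\sin\theta}.
\end{equation}

\emph{Points with $\theta\ge\pi/4$.} Up to sign, the center assigned to $x$ is uniform in the ball of radius $0.1$ around $\bar x$, and its norm is at least $0.9$. Averaging over the centers,
\[
\E\ip{v_x}{\bar y}^2\le\frac{\cos^2\theta+0.01/k}{0.81}.
\]
By \eqref{eq:cos}, the integral of this over $X$ is at most $2/n$. By \eqref{eq:cross} and Cauchy--Schwarz, these points contribute at most $\sqrt2\,h\sqrt{2/n}=2h/\sqrt n$.

\emph{Points with $\theta<\pi/4$.} Choose signs so that $\bar x$ and $\bar y$ make angle $\theta$. Let $B$ and $B'$ be the balls of radius $0.1$ around them. The points $x$ and $y$ lie in different cells exactly when the first center in $\pm B\cup\pm B'$ belongs to only one of $\pm B$ and $\pm B'$. This has probability at most
\[
\frac{\vol(B\triangle B')}{\vol(B)}\le\frac{2\|\bar x-\bar y\|}{0.1}\cdot\frac{\kappa_{k-1}}{\kappa_k}\le15\sqrt n\,\sin\theta .
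\]
Here $\kappa_k$ is the volume of the unit $k$-ball. The first inequality follows by slicing parallel to $\bar x-\bar y$. The second uses $\|\bar x-\bar y\|\le\sqrt2\sin\theta$ and $\kappa_{k-1}/\kappa_k\le\sqrt{(k+1)/(2\pi)}\le\sqrt k/2$.

The cells do not depend on $g$. So by \eqref{eq:cross}, $y$ is counted in $M(x)$ with probability at most $15\sqrt n\,h$. By \eqref{eq:cos}, the points of $X$ with $\theta<\pi/4$ have measure at most $2/(0.99\,n)$. They contribute at most $31h/\sqrt n$.

Adding the two contributions and averaging over $W$ and $y$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
Call $x$ \emph{cheap} if $\nu_x[s(x)-h,s(x)+h]\le\delta$.

\medskip\noindent\textbf{Case 1: $\Pr[x\text{ is cheap}]\ge1/2$.}
Let $P$ be the law of $g$. Take the joint law of the environment and $x$, restricted to the event that $x$ is regular and cheap. Multiply it by the measure $\varphi(2)\,d\tau$ on $\tau\in(0,h)$. Let $\Gamma$ be the image of this product under the map to
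\[
\big(L_x(s(x)-\tau),\ L_x(s(x)+\tau),\ x\big).
\]
The two classifiers disagree on $x$, and by \eqref{eq:line} their distance is at most $\delta$.

To check \eqref{eq:swap}, let $S$ be an independent standard normal variable. Given $W$, the centers and $x$, the vector $L_x(S)$ is standard Gaussian in $W$. So $(L_x(S),x)$ has law $P\otimes\mu$. The measure $\Gamma_1+\Gamma_2$ arises in the same way, except that the density $\varphi(s)$ of $S$ is replaced by
\[
\varphi(2)\,\mathbb I\big(x\text{ is regular and cheap},\ |s-s(x)|<h\big).
\]
This is at most $\varphi(s)$, because $|s|\le2$ on its support. Thus $(P,\Gamma)$ is a swap. By \eqref{eq:regular}, its mass is at least $0.47\,\varphi(2)h\ge10^{-5}\sqrt n\,\delta$.

\medskip\noindent\textbf{Case 2: $\Pr[x\text{ is cheap}]<1/2$.}
We proceed in three steps.

\emph{Step 1: many triples lie close together in one cell.}
Let $K(x)$ be the set of points $y$ in the cell of $x$ for which the interval between $s(x)$ and $s(y)$ has $\nu_x$-measure at most $\delta/2$. Then $\mu(K(x))\le\delta$, and $y\in K(x)$ if and only if $x\in K(y)$. Let $U(x)$ be the measure of the points of $K(x)$ that are not regular. By this symmetry, Fubini's theorem and \eqref{eq:regular},
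\[
\E\,U(x)\le0.021\,\delta .
\]
Combine this with Lemma~\ref{lem:foreign} and Markov's inequality. With probability at least
\[
\tfrac12-0.021-4\,(0.033+0.021)>\tfrac14 ,
\]
a point $p\sim\mu$ is regular, is not cheap, and satisfies $M(p)+U(p)\le\delta/4$.

For such a $p$, one half of $[s(p)-h,s(p)+h]$ has $\nu_p$-measure above $\delta/2$. Since $\nu_p$ has no atoms, there is an interval $I$ with endpoint $s(p)$, length at most $h$, and $\nu_p(I)=\delta/2$. The regular points $y$ of the cell of $p$ with $s(y)\in I$ all lie in $K(p)$. They have measure at least $\delta/2-M(p)-U(p)\ge\delta/4$.

Let $T$ be the set of triples $(p,x,p')$ of regular points in a common cell such that $p'\in K(p)$ and $s(x)$ lies strictly between $s(p)$ and $s(p')$. Half of the ordered pairs $(x,p')$ from the set just found are in the required order. Therefore
\begin{equation}\label{eq:triples}
\E\,\mu^{\otimes3}(T)\ge\frac14\cdot\frac12\Big(\frac\delta4\Big)^2=\frac{\delta^2}{128}.
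\end{equation}

Take the product of the law of the environment with $\mu^{\otimes3}$, restrict it to $T$, and multiply it by $J/(4\delta)$. Let $\Gamma$ be its image under the map to
\[
\big(w(p),\ w(p'),\ x\big).
\]
These two classifiers lie on the same line and disagree on $x$. By \eqref{eq:line}, their distance is at most $\delta/2$. By \eqref{eq:triples},
\[
|\Gamma|\ge J\delta/512\ge10^{-7}\,n\delta .
\]
It remains to find a prior for which \eqref{eq:swap} holds.

\emph{Step 2: the pinned prior.}
Let $Q$ be the law of $(p_1,\dots,p_J,w,x)$, where $p_1,\dots,p_J,x$ are independent draws from $\mu$, and $w$ is standard Gaussian in the orthogonal complement of $p_1,\dots,p_J$. Let $P$ be the law of $w$. Under $Q$, the pair $(w,x)$ has law $P\otimes\mu$.

Let $E_j$ be the event that $j$ is the only index with $|\ip x{p_j}|>0.1$. These $J$ events are disjoint. Since $Q$ is invariant under permutations of the pins, its restrictions to $E_1,\dots,E_J$ have the same $(w,x)$-marginal. Hence
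\begin{equation}\label{eq:share}
\text{the $(w,x)$-marginal of $Q$ restricted to $E_J$ is at most }\tfrac1J\,P\otimes\mu .
\end{equation}

\emph{Step 3: comparing $\Gamma$ with the prior.}
Let $(p,x,p')\in T$, and regard $p$ as the last pin $p_J$. We claim that $E_J$ holds. Since $x$ is regular, $|\ip x{p_j}|\le\|x-\Pi x\|\le0.1$ for $j<J$. Since $x$ and $p$ share a cell, $|\ip{\bar x}{\bar p}|\ge\cos(2\arcsin0.1)=0.98$. Both are regular, so $|\ip xp|\ge0.99\cdot0.98-0.01>0.1$.

Next, fix the pins, $p$, $x$ and the centers, and write $v=v_p$. Orthogonal projection from $W\cap p^\perp$ to $W\cap v^\perp$ is a linear bijection with Jacobian $|\ip{\bar p}v|\le1$. It sends $w(p)$ to the standard Gaussian vector $g-\ip gv v$, whose squared norm is $\|w(p)\|^2-s(p)^2$. Also $s(p)=\ip{w(p)}v$. So, relative to the standard Gaussian measure on $W\cap p^\perp$, the law of $w(p)$ has density at most $\exp(s(p)^2/2)$. On the event $|s(p)|\le1$, this is at most $\sqrt{\mathrm e}$.

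To bound $\Gamma_1$, integrate out $p'$, which contributes a factor of at most $\mu(K(p))\le\delta$. Then drop every condition other than $E_J$ and $|s(p)|\le1$. The density bound and \eqref{eq:share} give
\[
\Gamma_1\le\frac J{4\delta}\cdot\delta\cdot\sqrt{\mathrm e}\cdot\frac1J\,P\otimes\mu\le\frac12\,P\otimes\mu .
\]
The set $T$ is symmetric in $p$ and $p'$, so $\Gamma_2=\Gamma_1$. This proves \eqref{eq:swap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:swap} with $\delta=\frac12\min\{\eta,1/\sqrt n\}$. Lemma~\ref{lem:attack} gives
\[
\lowerr_m(\eta)\ge\tfrac12|\Gamma|\ge\tfrac14\cdot10^{-7}\min\{1,\sqrt n\,\eta\}.
\]

A standard Cauchy vector is $x=(G_1,\dots,G_d)/G_n$, where $G$ is standard Gaussian in $\R^n$. So $z=(x,1)$ spans a uniformly random line, and $\Delta(w,w')$ is the angle between $w$ and $w'$ divided by $\pi$. If $\Delta(w,w')\le\delta$ and the two classifiers disagree on $x$, then $z$ is within angle $\pi\delta$ of both $w^\perp$ and $w'^\perp$. The signed angle between a uniform direction and a fixed hyperplane has density proportional to $\cos^{n-2}$, with maximum at most $\sqrt{n/(2\pi)}$. By \eqref{eq:swap}, every swap of radius at most $\delta$ therefore satisfies $2|\Gamma|\le2\pi\delta\sqrt{n/(2\pi)}$. Thus $\sigma(\delta)\le\sqrt{\pi n/2}\,\delta$, and Theorem~\ref{thm:value} completes the proof.
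\end{proof}

The same swap bounds the robustness $r$. A partner at distance at most $\eta/2$ witnesses $r\le\eta m$ with probability at least $1/2$. Hence, under the prior of the swap, $\Pr[r\le\eta m]\ge c\min\{1,\sqrt n\,\eta\}$.

\subsection{Non-Linear Classifiers}

Because Proposition~\ref{prop:swap} holds for every continuous distribution, it can be applied after a feature map or after conditioning on a region.

\begin{corollary}\label{cor:nonlinear}
Let $\mu$ have a density on $\R^d$, and let $m\ge1$ and $\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] For signs of polynomials of degree at most $\ell$, where $\ell\ge1$, we have $\lowerr_m(\eta)\ge c\min\big\{1,\binom{d+\ell}{\ell}^{1/2}\eta\big\}$.
\item[(b)] For signs of ReLU networks with one hidden layer of $2N$ units, we have $\lowerr_m(\eta)\ge c\min\{1,N\sqrt n\,\eta\}$.
\end{enumerate}
\end{corollary}

\subsection{Algorithm}

Algorithm~\ref{alg:reflect} states the attack of Theorem~\ref{thm:reflect} for one target in the original coordinates, where the prior is $w\sim\mathcal N(0,\Sigma)$. The matrix $\Sigma$ depends only on $\mu$, so it serves all targets. Given $\Sigma$ and $w$, the attack takes $O(d^2+md)$ arithmetic operations. We make no efficiency claim for the attack of Section~\ref{sec:pin} or for the victim of Theorem~\ref{thm:value}.

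\begin{algorithm}[ht]
\caption{\textsc{ReflectLabels}($\Dc$, $x_t$, $w$)}\label{alg:reflect}
\textbf{Input}: clean dataset $\Dc$, target $x_t$, true classifier $w$\\
\textbf{Parameter}: the matrix $\Sigma$ of Lemma~\ref{lem:norm}(a)\\
\textbf{Output}: poisoned dataset $\Dp$
\begin{algorithmic}[1]
\STATE $z\gets(x_t,1)$
\STATE $w'\gets w-2\,\ip wz\,\Sigma z/(z^\top\Sigma z)$
\STATE \textbf{return} $\big((x_i,f_{w'}(x_i))\big)_{i\le m}$
\end{algorithmic}
\end{algorithm}

\section{Conclusion and Future Work}

Under every continuous distribution, a black-box attacker who flips an $\eta$ fraction of the labels can force error $\Omega(\min\{1,\sqrt d\,\eta\})$ on every learner of linear classifiers, and this is tight. For large datasets, knowing the victim and altering features add nothing to the optimal attack. Theorem~\ref{thm:local} localizes the lower bound around a given classifier only for budgets above order $1/\sqrt d$. Whether an error of order $\min\{\lambda,\sqrt d\,\eta\}$ is forced within distance $\lambda$ of every classifier, at every budget, remains open.

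\appendix
\section{Appendix}
\subsection{Remaining Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
The identity in (a) is the identity in (b) with $w_0=0$ and $\lambda=1/2$, so we treat both parts together. Define
\[
\rho_x(\tau)=\int_{\log\|z\|^2}^{\tau}\Phi\big(-|\ip{w_0}z|\exp(-s/2)\big)\,ds,\qquad
\Psi(\Sigma)=\E\,\rho_x(\log z^\top\Sigma z)-\frac\lambda n\log\det\Sigma .
\]
Each $\rho_x$ is convex, non-decreasing and $\frac12$-Lipschitz. The difference $\log z^\top\Sigma z-\log\|z\|^2$ is bounded in $z$. So $\Psi$ is finite and differentiable, and $\Psi(I)=0$. Its gradient is
\[
\E\Big[e(x)\frac{zz^\top}{z^\top\Sigma z}\Big]-\frac\lambda n\Sigma^{-1}.
\]
Multiplying by $\Sigma^{1/2}$ on both sides shows that any minimizer satisfies the required identity.

To see that a minimizer exists, let $A$ be symmetric with eigenvalues $\alpha_1\le\dots\le\alpha_n$. Let $V_j$ be the span of the first $j$ vectors of a corresponding orthonormal eigenbasis. The function $\tau\mapsto\log z^\top\exp(\tau A)z$ is convex, and its slope as $\tau\to\infty$ is
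\[
\alpha(z)=\alpha_n-\sum_{j<n}(\alpha_{j+1}-\alpha_j)\,\mathbb I(z\in V_j).
\]
Since $\mu$ is spread, $\Pr[z\in V_j]<j/n$. Hence $\E\,\alpha(z)\ge\tr A/n$, with strict inequality unless $A$ is a multiple of $I$. The function $\tau\mapsto\Psi(\exp(\tau A))$ is also convex, and we compute its limiting slope by dominated convergence.

In part (a), $\Psi$ is invariant under scaling of $\Sigma$, so we may restrict to $\tr A=0$. The limiting slope is $\frac12\E\,\alpha(z)$, which is positive for $A\ne0$.

In part (b), the limiting slope is $\frac12\E\max\{\alpha(z),0\}-\lambda\tr A/n$. This is clearly positive if $\tr A<0$. If $\tr A>0$, it is at least $(\frac12-\lambda)\tr A/n>0$. If $\tr A=0$ and $A\ne0$, it is at least $\frac12\E\,\alpha(z)>0$.

So in both parts, each admissible $A$ of norm one has $\Psi(\exp(\tau A))>0$ for some $\tau>0$. This persists for nearby $A$ by continuity, and for larger $\tau$ by convexity. By compactness, $\Psi(\exp A)>0=\Psi(I)$ for all admissible $A$ of large norm. The minimum is therefore attained.
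\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $f_0=f_{w_0}$. Take $\Sigma$ from Lemma~\ref{lem:norm}(b) and replace $x$ by $u(x)$. Let the prior be $w\sim\mathcal N(\Sigma^{-1/2}w_0,I)$. Then $w$ disagrees with $f_0$ on $x$ with probability $e(x)$. Taking traces in the lemma gives $\E\,\Delta(f,f_0)=\E\,e(x)=\lambda$.

Let $x$ and $t$ be independent draws from $\mu$, and put $a=\ip xt$. For jointly Gaussian variables with correlation $a$, a function of one and a function of the other have correlation at most $|a|$ \citep{gebelein1941}. Applying this to the indicators of disagreement on $x$ and on $t$,
\[
\operatorname{Var}\Delta(f,f_0)\le\E\Big[|a|\sqrt{e(x)e(t)}\Big]\le\big(\E[a^2e(x)e(t)]\big)^{1/2}=\lambda/\sqrt n .
\]

Let $\Gamma$ be the law of $(w,\ w-2\ip wt t,\ t)$, restricted to the event that $w$ disagrees with $f_0$ on $t$. Its mass is $\lambda$. For fixed $t$, this event is the open halfspace bounded by $t^\perp$ that does not contain the mean of $w$. The reflection maps it onto the opposite halfspace, preserves volume, and does not decrease the prior density. Hence \eqref{eq:swap} holds.

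Fix $x$ and $t$, and let $\xi=\ip wt$. Suppose $|a|<1$. Given $\xi$, the variable $\ip wx$ is Gaussian with variance $1-a^2$, and the reflection shifts it by $2\xi a$. Its sign changes with probability at most $|\xi a|/\sqrt{1-a^2}$. Given disagreement on $t$, the density of $|\xi|$ is proportional to $\varphi(s)\exp(-\zeta s)$ on $s>0$, for some $\zeta\ge0$. Its mean is then at most that of a half-normal variable, which is below $1$. So, given disagreement on $t$, the label of $x$ changes with probability at most
\[
\min\Big\{1,\frac{|a|}{\sqrt{1-a^2}}\Big\}\le\sqrt2\,|a| .
\]
The bound $\sqrt2\,|a|$ is trivial when $|a|=1$. By Cauchy--Schwarz,
\[
\int\Delta\,d\Gamma\le\sqrt2\,\E\big[e(t)|a|\big]\le\sqrt2\,\big(\E\,e(t)\cdot\E[e(t)a^2]\big)^{1/2}=\sqrt2\,\lambda/\sqrt n .
\]
Lemma~\ref{lem:attack} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonlinear}]
(a) Map $x$ to the vector of its non-constant monomials of degree at most $\ell$. The map is injective. A non-zero polynomial vanishes only on a Lebesgue null set, so the image of $\mu$ is continuous. Apply Theorem~\ref{thm:main} with $\binom{d+\ell}{\ell}$ in place of $n$.

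(b) Write $x[1]$ for the first coordinate of $x$. Choose thresholds $b_1<\dots<b_{N-1}$ on $x[1]$ that cut $\R^d$ into $N$ slabs of measure $1/N$. Consider the \emph{piecewise} classifiers that equal $\sign A_j(x)$ on slab $j$, where $A_1,\dots,A_N$ are arbitrary affine functions.

Put $\delta=\frac12\min\{N\eta,1/\sqrt n\}$. The conditional distribution on slab $j$ is continuous, so Proposition~\ref{prop:swap} gives a swap $(P^j,\Gamma^j)$ for it. Let $P$ be the product of the priors $P^j$. Extend $\Gamma^j$ by drawing the other $N-1$ pieces from their priors and using them in both classifiers. The average of these $N$ extensions is a swap for $P$ and $\mu$. Its radius is at most $\delta/N\le\eta/2$, and its mass is at least $10^{-7}\sqrt n\,\delta$. Lemma~\ref{lem:attack} gives the claimed bound for piecewise classifiers.

With $[s]_+=\max\{s,0\}$, the network
\[
[A_1]_+-[-A_1]_++\sum_{j<N}\Big(\big[R(x[1]-b_j)+A_{j+1}-A_j\big]_+-\big[R(x[1]-b_j)\big]_+\Big)
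\]
has $2N$ hidden units. At each point in the interior of slab $j$, it equals $A_j$ for all large $R$. So, as $R\to\infty$, the network and the piecewise classifier agree on all training points and on the target with probability tending to one. Use the induced prior on networks, run the same attack when they agree, and do nothing otherwise. Taking the supremum over $R$ gives the bound.
\end{proof}

\end{document}
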